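# Evidence versus simplicity in logical analysis of data: tight bounds for randomly grown strong patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hammer, Kogan, Simeone and Szedmák found experimentally that strong patterns classify better than prime ones. We prove a worst-case form of this finding for noise-free data, when their greedy procedure for strong patterns scans the observations in random order. Let there be $d$ numerical or binary attributes, and put $\Lambda=\sqrt{d\ln s}+\ln d\,\ln s$. If $s\ge 2$ patterns cover the set $T$ of positive observations, repeated use of the procedure gives a theory of expected size at most $(1+\ln|T|)e^{O(\Lambda)}$. For $s\le 2^d$, this exponent is optimal up to a constant factor among algorithms that see the data only through $|T|^3$ values of the coverage function. If each class is a union of $s$ boxes and $\ln s\le d/\ln^3d$, the coverage-weighted classifier has worst-case sample complexity $e^{\Theta(\sqrt{d\ln s})}$ for fixed accuracy. Theories made of shortest patterns, or of prime patterns obtained by deleting literals in random order, can require $2^{\Omega(d)}$ observations even when the positive class is a single term. The main tool is a sharp geometric inequality: under every distribution on $\mathbb R^d$, a random point lies in the bounding box of $k$ independent others with probability at least $\frac14e^{-O(d/k)}$, provided $k\ge 2\lceil\log_2d\rceil+12$.

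*Keywords:* Strong patterns; Logical analysis of data; Sample complexity; Unions of boxes; Entropy

## 1. Introduction

Given positive and negative observations, the logical analysis of data (LAD) describes each class by a union of patterns, that is, of boxes avoiding the other class [6]. There are far too many patterns to use them all, so some must be preferred to others.

Hammer, Kogan, Simeone and Szedmák [9] compared a preference for *simplicity*, whose optimal patterns are called prime, with a preference for *evidence*, whose optimal patterns are called strong. They gave a greedy procedure for each, and in their experiments evidence did better. They gave no guarantee for either procedure. Generalization bounds for LAD, such as [3], depend on the complexity of the theory that has been found, and do not say which procedure will find a good one. Our goal is to answer that question for noise-free data.

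For $d\ge2$ and $s\ge2$, let

$$\Lambda(d,s)=\sqrt{d\ln s}+\ln d\,\ln s .$$

After the definitions in Section 2, we prove in Section 3 the inequality stated in the abstract. It fails badly for $k\le(1-\eta)\log_2d$, and this threshold accounts for the second term of $\Lambda$. The inequality also locates a transition in the box-covering theorem of Bárány and Lehel [4].

In Section 4 we show that growing strong patterns in random order yields a theory of expected size at most $(1+\ln|T|)e^{O(\Lambda)}$ whenever a theory of size $s$ exists. For $s\le2^d$ we prove a matching lower bound, which holds for every algorithm that uses only $|T|^3$ values of the coverage function of [9]. In Section 5 we analyze the classifier used in [9], with independent random orders, on distributions whose two classes are unions of $s$ boxes. Its sample complexity at fixed accuracy is $e^{\Theta(\sqrt{d\ln s})}$ when $\ln s\le d/\ln^3d$. We then prove exponential lower bounds for two natural ways of choosing simple patterns.

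Generalizing randomly chosen positive examples is an old heuristic [13,16]. For binary data, theories of size $\exp(O(\sqrt{d\log s}\,\log d))$ are found by the more elaborate algorithms of Alekhnovich et al. [1] and Hellerstein et al. [11]. Faster learners are known if the hypothesis need not consist of patterns [21]. Closest in spirit is the work of Patel and Vempala [18], who learn intersections of $s$ halfspaces with margin $\rho$ in time $\exp(O(\sqrt{d\log(1/\rho)\log s}))$, up to polynomial factors. They fit one halfspace to a few random examples, and we balance probabilities in the same way.

These results do not cover numerical attributes, where there is no margin and binarization creates a variable for every observed value. The distribution-free algorithms known to us for unions of boxes take time exponential in $d$ [5] or in $s$ [14]. One consequence of Section 4 is that a union of polynomially many boxes in $\mathbb R^d$ can be learned by a union of boxes, to constant accuracy, in time $\exp(O(\sqrt{d\log d}))$.

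## 2. Notation and terminology

A *data set* is a pair $(T,F)$ of disjoint finite subsets of $\mathbb R^d$, the positive and the negative observations. It is *binary* if both sets lie in $\{0,1\}^d$. A *box* is a product of intervals, and $[S]$ is the smallest box containing $S$. We write $\max S$ for the coordinatewise maximum of $S$, and say that $y$ *dominates* $x$ if $x\le y$ in every coordinate.

A (positive) *pattern* is a box $P$ that meets $T$ and misses $F$. Its *coverage* is $\mathrm{Cov}(P)=P\cap T$. A pattern is *spanned* if $P=[\mathrm{Cov}(P)]$, and *strong* if no pattern covers a proper superset of $\mathrm{Cov}(P)$. On binary data, boxes are conjunctions of literals, and a pattern is *prime* if no literal can be deleted from it. A *theory* is a family of patterns covering $T$. Negative patterns are defined symmetrically. Binarizing numerical data with all cut points, as in [6], produces the same coverage sets as boxes do.

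The *coverage function* is defined on the subsets of $T$ by $\tau(S)=0$ if $[S]\cap F=\emptyset$, and $\tau(S)=1$ otherwise. The following procedure is Algorithm 3 of [9], started from a single observation.

**Algorithm A.** Growth of a strong pattern

*Step 1:* Given an ordering $X_1,\dots,X_t$ of $T$, let $S:=\{X_1\}$.

*Step 2:* For $j=2,\dots,t$, add $X_j$ to $S$ if $\tau(S\cup\{X_j\})=0$.

*Step 3:* Output $[S]$.

The running time is $O(d\,|T|\,|F|)$, counting comparisons of numbers at unit cost.

**Lemma 2.1.** *The output is a strong spanned pattern with coverage $S$. If $X_1,\dots,X_j$ lie in a common pattern, then the output contains $[X_1,\dots,X_j]$.*

**Proof.** Since $\tau$ is monotone, a rejected observation cannot be added to the final set $S$ either. This proves the first statement. Under the hypothesis of the second, all of $X_1,\dots,X_j$ are accepted. □

**Example 2.2.** Let $T$ consist of $a=(0,0)$, $b=(2,2)$ and $c=(4,4)$, and let $F=\{(1,3)\}$. The order $b,a,c$ gives $[a,b]$, while the order $b,c,a$ gives $[b,c]$.

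The order is left open in [9]. We shall choose it at random.

Below, $C$ and $c$ denote positive absolute constants that may change from one occurrence to the next. We use the $\varepsilon$-net theorem [5,10]: for a family of VC-dimension $v$, a sample of at least $C(v\ln(2/p)+\ln(1/\delta))/p$ independent points meets every member of probability at least $p$, except with probability $\delta$. Boxes have VC-dimension $2d$, and unions of $K$ boxes have VC-dimension $O(dK\ln 2K)$ [5].

## 3. Boxes spanned by random observations

Let $p(d,k)$ be the infimum of

$$\Pr\bigl(X_0\in[X_1,\dots,X_k]\bigr)$$

over all laws $\mu$ on $\mathbb R^d$, where $X_0,\dots,X_k$ are independent with law $\mu$. By symmetry, $p(d,k)\ge1-2d/(k+1)$. We need the range $k\ll d$, where this says nothing.

The existence of a single point in the box of $k$ others is essentially a question about the dimension of partial orders [12,19]. The sharp planar bound $1/12$ for $k=2$ appears in [20]. We know of no earlier estimate of the kind proved below.

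### 3.1. The lower bound

We construct dependent points for which the containment is likely, and show that their joint law is close to the product law. Shrinking an uncovered set in rounds is an idea from the proof of the spread lemma [2], and resampling from a conditional law is used for that lemma in [15].

Replace each point $x$ by $(x,-x)\in\mathbb R^D$, where $D=2d$. In a list $W=(X,Y_1,\dots,Y_j)$, call coordinate $i$ *exposed* if $X$ is strictly larger there than every $Y_a$. Then $X$ lies in the box of the other points exactly when no coordinate is exposed. We write $H$ for entropy and $I$ for mutual information, in natural units.

**Lemma 3.1.** *Let $W$ be a random list whose first point $X$ has law $\mu$, and in which each coordinate is exposed with probability at most $\delta$. Let $q\le 1/\delta$ be a positive integer. One can append to $W$ a block $Y$ of $q$ points, with marginal law $\mu^q$, so that:*

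(i) *each coordinate is exposed in $(W,Y)$ with probability at most $\delta/2+(q-1)\delta^2/4$;*

(ii) *$I(W;Y)\le D\delta\ln\bigl(e/(q\delta)\bigr)$.*

**Proof.** Let $J$ be the set of exposed coordinates of $W$, and put $Z_1=(X,J)$. Let $Z_2,\dots,Z_q$ be independent copies of $Z_1$, independent of $W$. Write $Z_a=(X^a,J^a)$, $Z=(Z_1,\dots,Z_q)$, and

$$U=J^1\cup\dots\cup J^q .$$

Using fresh randomness, draw $Z'$ from the conditional law of $Z$ given $U$. Let $Y$ consist of the $q$ points of $Z'$. Since $Z'$ has the same law as $Z$, the block $Y$ has law $\mu^q$.

To prove (i), fix a coordinate $i$. Let $\delta_i=\Pr(i\in J)$, and let $\delta_i'$ be the probability that $i$ is exposed in $(W,Y)$. When $i\in U$, put $M=\max\{X^a_i: i\in J^a\}$, and define $M'$ from $Z'$ in the same way. Given $U$, the lists $Z$ and $Z'$ are independent and identically distributed. Hence

$$\Pr(i\in U,\ M\le M')\ge\tfrac12\Pr(i\in U).$$

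If $i$ remains exposed, then $i\in J^1$ and $X^1_i>M'$. The law of $(Z,Z')$ is invariant under permutations of the entries of $Z$, so

$$q\delta_i'\le \mathbb E\,\bigl|\{a: i\in J^a,\ X^a_i>M'\}\bigr|.$$

The set on the right is contained in $\{a:i\in J^a\}$. When $i\in U$ and $M\le M'$, the first set is empty and the second is not. Therefore

$$q\delta_i'\le q\delta_i-\tfrac12\Pr(i\in U)\le q\delta_i-\tfrac12\Bigl(q\delta_i-\tbinom q2\delta_i^2\Bigr),$$

which gives (i).

To prove (ii), note that $Y$ depends on $W$ only through $U$, and $U$ depends on $W$ only through $Z_1$. By the symmetry and independence of the $Z_a$,

$$I(W;Y)\le I(Z_1;U)=\frac1q\sum_{a=1}^qI(Z_a;U)\le\frac1q\,I(Z;U)\le\frac1q\,H(U).$$

Each coordinate belongs to $U$ with probability at most $q\delta\le 1$. A bit with mean $x$ has entropy at most $x\ln(e/x)$, and this function increases on $(0,1]$. Thus $H(U)\le Dq\delta\ln(e/(q\delta))$. □

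**Theorem 3.2.** *If $b$ is a positive integer and $k\ge\lceil\log_2d\rceil+4b+2$, then*

$$p(d,k)\ge\tfrac14\,e^{-20d/b}.$$

**Proof.** Start with $X$ and $2b$ further points, all independent with law $\mu$. By symmetry, each coordinate is exposed with probability at most $\delta_0=1/(2b)$. Put

$$R=\lceil\log_2d\rceil+2,\qquad q_t=\lceil b2^{-t}\rceil,\qquad \delta_{t+1}=\frac{\delta_t}2+\frac{(q_t-1)\delta_t^2}4 .$$

The numbers $u_t=b2^t\delta_t$ satisfy $u_0=1/2$ and $u_{t+1}\le u_t+4^{-t}u_t^2/2$. Hence $u_1\le5/8$, and by induction $u_t\le 5/8+\frac12\sum_{j\ge1}4^{-j}<1$. It follows that $\delta_t\le2^{-t}/b\le1/q_t$.

We may therefore apply Lemma 3.1 with $(\delta_t,q_t)$ for $t=0,\dots,R-1$. Besides $X$, the final list has at most $2b+\sum_{t<R}(b2^{-t}+1)\le 4b+R\le k$ points. It has an exposed coordinate with probability at most $D2^{-R}/b\le1/2$.

Let $\mathbb Q$ be the law of this list, and let $\mathbb P$ be the product law. Each appended block has a product marginal. By the chain rule, the relative entropy $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$ is thus the sum of the mutual informations of the $R$ rounds. The bound in (ii) increases with $\delta$ on $(0,1/q]$, and $q_t2^{-t}/b\ge4^{-t}$. Consequently,

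$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac Db\sum_{t\ge0}2^{-t}(1+t\ln4)=\frac Db\,(2+2\ln4)\le\frac{10d}b .$$

Let $E$ be the event that no coordinate is exposed. The data processing inequality gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge \mathbb Q(E)\ln\frac1{\mathbb P(E)}-\ln2 .$$

Since $\mathbb Q(E)\ge1/2$, we obtain $\mathbb P(E)\ge\frac14e^{-20d/b}$. Adding more independent points can only increase the probability of containment. □

For binary data a standard counting argument suffices, and there is no restriction on $k$.

**Lemma 3.3.** *If $\mu$ is supported on $\{0,1\}^d$, then $\Pr(X_0\in[X_1,\dots,X_k])\ge3^{-d/k}$ for all $k\ge1$.*

**Proof.** The box $K=[X_1,\dots,X_k]$ takes at most $3^d$ values, and $\Pr(K=B)\le\mu(B)^k$ for every $B$. Hence $k\,\mathbb E\ln(1/\mu(K))\le H(K)\le d\ln3$. Apply Jensen's inequality. □

**Corollary 3.4.** *For $d\ge2$ and real $\sigma\ge2$, there is a positive integer $k\le C\Lambda(d,\sigma)$ such that*

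$$\sigma^{-k-2}\,p(d,k)^2\ge e^{-C\Lambda(d,\sigma)}.$$

*For laws on $\{0,1\}^d$, the factor $\ln d$ in $\Lambda$ can be replaced by $1$.*

**Proof.** Put $b=\lceil\sqrt{d/\ln\sigma}\,\rceil$. Use Theorem 3.2 with $k=\lceil\log_2d\rceil+4b+2$, or Lemma 3.3 with $k=b$. □

The same replacement therefore applies, for binary data, to all the upper bounds in Sections 4 and 5.

### 3.2. Sharpness

Let $\Omega_{k,r}\subseteq\{0,1\}^{2kr}$ consist of the vectors with exactly one 1 in each of $r$ consecutive blocks of length $2k$. A vector with at most $k$ ones per block dominates at most a fraction $2^{-r}$ of $\Omega_{k,r}$. This applies in particular to the maximum of any $k$ points of $\Omega_{k,r}$.

Call $V\subseteq\mathbb R^n$ *$k$-scattered* if the maximum of any $k$ or fewer of its points dominates at most $n$ points of $V$. Subsets of such a set are again $k$-scattered. Part (ii) of the next lemma is the construction in Spencer's paper [19].

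**Lemma 3.5.** (i) *For $k\ge2$ and $r\ge1$, there is a $k$-scattered set of $2^r$ points in $\{0,1\}^{2kr}$.*

(ii) *If $n>k2^k\ln(2L)$, there is a $k$-scattered set of $2^L$ points in $\mathbb R^n$.*

**Proof.** (i) Put $n=2kr$, and draw $2^r$ points independently and uniformly from $\Omega_{k,r}$. Two of them coincide with probability at most $\binom{2^r}2(2k)^{-r}<1/2$. A fixed vector with at most $k$ ones per block dominates $n+1$ of them with probability at most $1/(n+1)!$. There are at most $2^n$ such vectors, and $2^n/(n+1)!<1/2$.

(ii) Draw $w_1,\dots,w_n$ independently and uniformly from $\{0,1\}^L$. Assign to $x\in\{0,1\}^L$ the point whose $i$th coordinate is the integer with binary expansion $x\oplus w_i$. In that coordinate, $x$ exceeds $y$ exactly when $w_i$ differs from $x$ at the first position where $y$ does. So $x$ exceeds $k$ given other points as soon as $w_i$ takes prescribed values in at most $k$ positions.

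There are at most $(2L)^k$ such prescriptions, and each is missed by all the $w_i$ with probability at most $\exp(-n2^{-k})$. Hence some choice of the $w_i$ meets them all. The maximum of $k$ points then dominates no other point, and $k\le n$. □

Let $w(d,k)$ be the least number such that every finite $V\subseteq\mathbb R^d$ can be covered by that many boxes, each spanned by at most $k$ points of $V$. Bárány and Lehel [4] proved that $w(d,2)$ is finite, and it is known to be doubly exponential in $d$ [17].

**Corollary 3.6.** *If $k\ge2\lceil\log_2d\rceil+12$, then*

$$\tfrac14e^{-160d/k}\le p(d,k)\le e^{-2d/k},\qquad 2^{\lfloor d/2k\rfloor}\le w(d,k)\le Cd\,e^{Cd/k}.$$

*If $0<\eta<1$ is fixed, $d$ is large and $k\le(1-\eta)\log_2d$, then both $1/p(d,k)$ and $w(d,k)$ are at least $2^{2^{d^{\eta/2}}}$.*

**Proof.** In the first range, Theorem 3.2 applies with some $b\ge k/8$. The uniform law on $[0,1]^d$ gives $p(d,k)\le((k-1)/(k+1))^d\le e^{-2d/k}$. The set $\Omega_{k,\lfloor d/2k\rfloor}$ gives the lower bound on $w(d,k)$.

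For the upper bound, put $p=p(d,k)$. Under every law on $V$, some admissible box has probability at least $p$. By the minimax theorem, there is a law on admissible boxes that covers each point of $V$ with probability at least $p$. View boxes as points of $\mathbb R^{2d}$. Those containing a given point form an orthant, so the $\varepsilon$-net theorem gives a cover of size $O((d/p)\ln(2/p))$.

For the last statement, use Lemma 3.5(ii) with $n=d$ and $L=\lceil2^{d^{\eta/2}}\rceil+d$, and take the uniform law on the resulting set. □

In particular, if $k\ge2\lceil\log_2d\rceil+12$ and every $k$ positive observations lie in a common pattern, then there is a theory with at most $Cd\,e^{Cd/k}$ patterns.

## 4. The size of strong theories

### 4.1. Covering by random strong patterns

**Algorithm B.** Construction of a strong spanned theory

*Step 1:* Let $R:=T$.

*Step 2:* List $R$ in uniformly random order, followed by $T\setminus R$, and apply Algorithm A.

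*Step 3:* Add the resulting pattern to the theory and remove its coverage from $R$. If $R\ne\emptyset$, go to Step 2.

The algorithm has no parameters. It runs in time $O(d\,|T|^2|F|)$ and uses at most $|T|^2$ values of $\tau$.

**Theorem 4.1.** *Let $d,s\ge2$. If $(T,F)$ has a theory with at most $s$ patterns, then the expected number of patterns produced by Algorithm B is at most*

$$(1+\ln|T|)\,e^{C\Lambda(d,s)}.$$

**Proof.** Take $k$ from Corollary 3.4 with $\sigma=s$. In any round, some pattern $B$ of the given theory contains at least $|R|/s$ points of $R$. Generate the random order of $R$ as the order of first appearances in a sequence $X_1,X_2,\dots$ of independent uniform points of $R$.

With probability at least $s^{-k}$, the points $X_1,\dots,X_k$ all lie in $B$. Given this event, they are independent and uniform on $B\cap R$, and by Lemma 2.1 the output contains their box. The expected fraction of $R$ removed in the round is therefore at least

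$$\gamma=s^{-k-1}p(d,k)\ge e^{-C\Lambda(d,s)}.$$

After $j$ rounds we have $\mathbb E|R|\le|T|e^{-\gamma j}$. So the expected number of rounds is at most

$$\sum_{j\ge0}\min\{1,|T|e^{-\gamma j}\}\le1+\frac{1+\ln|T|}{\gamma}.\qquad□$$

The same argument gives a guarantee for the maximum box problem [7]. If some pattern covers a fraction $\alpha$ of $T$, then one run of Algorithm A in random order covers an expected fraction of at least $e^{-C\Lambda(d,2/\alpha)}$.

**Corollary 4.2.** *For $d,s\ge2$, a union of $s$ boxes in $\mathbb R^d$ can be learned under every distribution, to error $\varepsilon$ with probability $2/3$, in time $e^{O(\Lambda(d,s))}\varepsilon^{-O(1)}$. The hypothesis is a union of boxes.*

**Proof.** Run Algorithm B on $m$ examples. By Markov's inequality, with probability at least $5/6$ it produces at most $K=6(1+\ln m)e^{C\Lambda(d,s)}$ patterns. The symmetric differences between the target and unions of $K$ boxes have VC-dimension $O(dK\ln 2K)$. The $\varepsilon$-net theorem shows that $m=e^{O(\Lambda(d,s))}\varepsilon^{-2}$ is enough. □

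### 4.2. Optimality

The evidential preference depends on the data only through $\tau$. Call an algorithm *evidential* if it is given $|T|$, refers to the positive observations by their indices, and obtains all further information by evaluating $\tau$. It presents a theory as a cover of $T$ by sets on which $\tau$ vanishes. Such an algorithm may use adaptive orders, restarts and exchanges.

**Theorem 4.3.** *Let $d$ be sufficiently large and let $2\le s\le2^d$. There is an integer $N=e^{\Theta(\Lambda(d,s))}$ with the following property. For every randomized evidential algorithm making at most $N^3$ evaluations, there is a data set in $\mathbb R^d$ such that:*

(i) *$|T|=N$, and there is a theory with at most $s$ patterns;*

(ii) *the algorithm finds a theory with fewer than $N/d$ patterns with probability at most $2/N$.*

*If $\ln s\le d/\ln^2d$, the data set can be taken binary.*

**Proof.** We first choose a $k$-scattered set $V$ of $N\le s^{k/4}$ points in dimension at most $d/2$. We also choose $s$ pairwise incomparable vectors, called *colours*, in dimension at most $d/2$.

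If $\ln s\le d/\ln^2d$, then $\Lambda(d,s)=\Theta(\sqrt{d\ln s})$. Use Lemma 3.5(i) with

$$k=\lceil\sqrt{d/\ln s}\,\rceil,\qquad r=\lfloor d/4k\rfloor,\qquad N=\min\{2^r,\lfloor s^{k/4}\rfloor\}.$$

Each colour is a binary word of length $\lceil\log_2s\rceil$ followed by its complement.

Otherwise $\Lambda(d,s)=\Theta(\ln d\ln s)$. Use Lemma 3.5(ii) with

$$k=\lfloor\tfrac12\log_2d\rfloor,\qquad n=\lfloor d/2\rfloor,\qquad L=d^2,\qquad N=\lfloor s^{k/4}\rfloor\le2^L.$$

The colours are $(j,-j)$ for $1\le j\le s$. In both cases $\ln N=\Theta(\Lambda(d,s))$.

Give each $v\in V$ an independent uniform colour $\chi(v)$, and let $T=\{(v,\chi(v)):v\in V\}$, padded with zero coordinates. Call $S\subseteq T$ *small* if the $V$-parts of its points are all dominated by the maximum of some $k$ or fewer points of $V$. Smallness does not depend on $\chi$. Small sets have at most $d$ elements, and all sets with at most $k$ elements are small. Define

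$$F=\{\max S:\ S\subseteq T\text{ is neither small nor monochromatic}\}.$$

The colour part of a point of $F$ dominates two different colours, so it is not itself a colour. Thus $F$ misses $T$ and the box of every monochromatic set. The $V$-part of a point of $F$ is not dominated by the maximum of $k$ or fewer points of $V$, so $F$ also misses the box of every small set. Since $\max S\in[S]$, we conclude that

$$\tau(S)=0\iff S\text{ is small or monochromatic}.$$

The colour classes now give (i).

Fix the coins of the algorithm, and run it with the answers "$\tau(S)=0$ if and only if $S$ is small". This run does not depend on $\chi$. Collect its queries, together with its output sets if there are fewer than $N/d$ of them. A set that is not small is monochromatic with probability at most $s^{-k}\le N^{-4}$. So, except with probability $(N^3+N)/N^4\le2/N$, every collected set that is monochromatic is small.

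In that case the true run coincides with the simulated one. An output theory with fewer than $N/d$ members would then consist of small sets, and these cannot cover $T$. Averaging over $\chi$ gives (ii). □

Since $N/d=e^{\Theta(\Lambda)}$ and $\ln N=O(\Lambda)$, the exponent in Theorem 4.1 is the right one, both for Algorithm B and for evidential algorithms with this number of evaluations.

## 5. Classification accuracy

Call a distribution of labelled points *$s$-separable* if each class lies almost surely in a union of at most $s$ boxes that have probability zero in the other class. We draw $m$ independent observations, and count repeated observations separately. As in [9], the *cost* of a classifier is its probability of error plus half its probability of giving no answer.

The classifier of [9] grows one pattern from each observation and weights the patterns by coverage. We specify two details. Each run of Algorithm A starts from its own observation and scans the rest of that class in an independent uniformly random order. A pattern obtained several times is counted with multiplicity.

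If $P_1,\dots,P_t$ are the positive patterns, put

$$\Delta^+(x)=\frac{\sum_i|\mathrm{Cov}(P_i)|\,\mathbf 1[x\in P_i]}{\sum_i|\mathrm{Cov}(P_i)|},$$

with $\Delta^+=0$ if $t=0$. Define $\Delta^-$ from the negative patterns in the same way. The *strong classifier* answers with the sign of $\Delta^+-\Delta^-$, and gives no answer when this is zero.

The next two theorems remain valid if each pattern is replaced by any pattern containing it. They thus apply to both the strong spanned and the strong prime theories of [9].

By the $\varepsilon$-net theorem, with probability $1-O(1/m)$ the following holds for every box $B$ and for each class:

$$B\text{ contains no observation of the class}\ \Longrightarrow\ \Pr(X\in B,\ X\text{ is in the class})\le\frac{Cd\ln m}m. \tag{1}$$

### 5.1. Strong patterns

**Theorem 5.1.** *Let $d,s\ge2$ and $0<\varepsilon\le1/2$. If $m\ge e^{C\Lambda(d,s/\varepsilon)}$, then the strong classifier has expected cost at most $\varepsilon$ on every $s$-separable distribution on $\mathbb R^d$.*

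**Proof.** We show that a new point is positive and has $\Delta^+\le\Delta^-$ with probability at most $2\varepsilon$. The negative class is symmetric, and replacing $\varepsilon$ by $\varepsilon/4$ then finishes the proof. We may assume that the positive class has probability at least $\varepsilon$. Let $\nu$ be its conditional law, and let $B_1,\dots,B_s$ be its boxes. Almost surely these boxes contain no negative observation.

Put $\beta=\varepsilon/s$, take $k$ from Corollary 3.4 with $\sigma=1/\beta$, and let

$$\rho=\beta^{k+2}p(d,k)^2\ge e^{-C\Lambda(d,s/\varepsilon)}.$$

Define the *core* of $k$ points to be their box if they lie in a common $B_j$, and the empty set otherwise. Let $K$ be the core of $k$ independent points with law $\nu$, and put

$$g(x)=\mathbb E\bigl[\mathbf 1[x\in K]\,\nu(K)\bigr].$$

We first claim that $\nu\{g<\rho\}\le\varepsilon$. Otherwise some set $A=B_j\cap\{g<\rho\}$ has $\nu(A)>\beta$. Restrict to the event that all $k$ points lie in $A$, and apply the definition of $p(d,k)$ to the law $\nu(\cdot\mid A)$. With Jensen's inequality, this gives

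$$\int_Ag\,d\nu\ \ge\ \mathbb E\bigl[\nu(K\cap A)^2\bigr]\ \ge\ \nu(A)^{k+2}p(d,k)^2\ \ge\ \rho .$$

This contradicts $g<\rho$ on $A$, and proves the claim.

Next we bound $\Delta^+$ from below. By Chebyshev's inequality, the number $t$ of positive observations is at least $\varepsilon m/2\ge k$, except with probability $4/(\varepsilon m)$. Condition on such a $t$, so that the positive observations $X_1,\dots,X_t$ are independent with law $\nu$. Let $I_i$ be the set of the first $k$ indices in the $i$th run, and let $K_i$ be the core of the corresponding points. Lemma 2.1 gives $K_i\subseteq P_i$. The denominator of $\Delta^+$ is at most $t^2$, so

$$\Delta^+(x)\ge\Gamma(x):=\frac1{t^2}\sum_{i,l=1}^t\mathbf 1[x\in K_i,\ X_l\in K_i].$$

Given the orders, a summand has mean $g(x)$ if $l\notin I_i$, and mean $\Pr(x\in K)\ge g(x)$ if $l\in I_i$. Two summands are conditionally independent unless $I_i\cup\{l\}$ meets $I_{i'}\cup\{l'\}$. For uniformly random $i,l,i',l'$ and random orders, this happens with probability at most $1/t+(k+1)^2/t$. Indeed, outside the event $i=i'$, the sets $I_i$ and $I_{i'}$ can be coupled with two independent uniform $k$-sets.

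The conditional variance of $\Gamma(x)$ therefore has mean at most $2(k+1)^2/t$. Whenever $g(x)\ge\rho$, Chebyshev's inequality yields

$$\Pr\bigl(\Delta^+(x)<\rho/2\bigr)\le\frac{8(k+1)^2}{t\rho^2}.$$

Finally, $\Delta^-$ is either zero or a convex combination of indicators of boxes containing no positive observation. When (1) holds, Markov's inequality bounds the probability that a new point is positive and has $\Delta^-\ge\rho/2$ by $2Cd\ln m/(\rho m)$.

Altogether, the probability to be estimated is at most

$$\varepsilon+\frac4{\varepsilon m}+\frac{16(k+1)^2}{\varepsilon m\rho^2}+O\Bigl(\frac{d\ln m}{\rho m}\Bigr).$$

This is at most $2\varepsilon$ under the hypothesis on $m$. □

**Theorem 5.2.** *Let $d\to\infty$, with $s\ge2$ and $\ln s\le d/\ln^3d$. There are an $s$-separable distribution on $\{0,1\}^d$ and a sample size $m\ge e^{c\sqrt{d\ln s}}$ for which the strong classifier has expected cost at least $1/2-o(1)$. The same holds with any other weights on its patterns.*

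**Proof.** Put

$$\ell=\lfloor\log_2s\rfloor+1,\qquad s'=2^{\ell-1},\qquad k=\lceil\sqrt{d/\ln s}\,\rceil,\qquad r=\lfloor d/4k\rfloor .$$

Let $X=(y,z)$, padded with zeros, where $y$ and $z$ are independent and uniform on $\{0,1\}^\ell$ and $\Omega_{k,r}$. The label is the parity of $y$. Each class is a union of $s'\le s$ subcubes. Take

$$m=\bigl\lfloor\min\{2^r,(s')^{k-1}\}^{1/3}\bigr\rfloor=e^{\Theta(\sqrt{d\ln s})}.$$

With probability $1-o(1)$, each class has at least $k$ observations. Condition on the labels and the orders, and let $K_i$ be the box of the first $k$ observations in the $i$th of the $m$ runs.

A given observation of the other class lies in $K_i$ with probability at most $2^{-r}$. Since $m^22^{-r}=o(1)$, with probability $1-o(1)$ every $K_i$ is a pattern, and is thus contained in the output of its run.

The $k$ observations spanning $K_i$ have the same $y$ with probability $(s')^{1-k}$. So, with probability $1-o(1)$, every output leaves some bit of $y$ free. Such a box has equal probability in the two classes. By (1), its total probability is $O(d\ln m/m)$.

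Call the $i$th run *exceptional* if $K_i$ fixes the bit $y_1$. The expected number of exceptional runs is $m2^{1-k}$. On the events above, the union of their outputs has expected probability $O(2^{-k}d\ln m)$. This is $o(1)$, because $k\ge\ln^{3/2}d$ and $\ln m\le d$.

All the other outputs are invariant under flipping $y_1$. This flip preserves the law of $X$ and reverses the label. Outside a set of expected probability $o(1)$, the points therefore form pairs that have opposite labels and belong to the same patterns. The average cost on each such pair is $1/2$. □

Define the sample complexity as the least $m_0$ such that the expected cost is at most $\varepsilon$ for all $m\ge m_0$ and all $s$-separable distributions.

**Corollary 5.3.** *Fix $0<\varepsilon<1/2$. For large $d$, $s\ge2$ and $\ln s\le d/\ln^3d$, the sample complexity of the strong classifier is $e^{\Theta(\sqrt{d\ln s})}$, for numerical and for binary attributes alike.*

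### 5.2. Simple patterns

Algorithm 1 of [9] starts from the conjunction describing one observation. It goes through the literals, and deletes each one whose deletion leaves a pattern. We give it the same advantage as Algorithm A, namely an independent uniformly random order for each observation. We also consider the extreme form of simplicity, which assigns to each observation a covering pattern with the fewest literals. Call the patterns obtained by either rule *simple*.

**Theorem 5.4.** *Let $d\to\infty$ through multiples of $4$, and let $m\le2^{d/40}$. For $0<\pi\le1/2$ there is a $(d/2)$-separable distribution on $\{0,1\}^d$ whose positive class is a single term of probability $\pi$, and for which the following hold.*

(i) *If $\pi=1/2$, then with probability $1-o(1)$ every union of simple positive patterns misclassifies at least $1/4$ of the distribution.*

(ii) *If $\pi=1/(100d)$, the simple positive patterns together cover at most $1/10$ of the positive class in expectation. Hence every classifier that answers "positive" only inside one of them has expected cost at least $1/(250d)$.*

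**Proof.** Put $h=d/2$. Let $X=(y,z)\in\{0,1\}^h\times\{0,1\}^h$, where $z$ is uniform and independent of $y$. With probability $\pi$, the point is positive and $y$ is the all-ones vector $\mathbf 1$. Otherwise it is negative and $y=\mathbf 1-e_i$, with $i$ uniform. The positive class is described by $y_1\cdots y_h$, and the negative class by the $h$ terms $\bar y_i$.

Consider the last $h/2$ attributes in the random order belonging to a positive observation. By Hoeffding's bound for sampling without replacement, at least $h/8$ of them are $z$-attributes, except with probability $e^{-h/16}$. A given negative observation then agrees with the positive one on all of them with probability at most $2^{-h/8}$.

We have $me^{-h/16}+m^22^{-h/8}=o(1)$. So, with probability $1-o(1)$, the last $h/2$ literals of every positive observation already form a pattern. Algorithm 1 then deletes all the earlier literals. Under either rule, every simple positive pattern has at most $h/2$ literals.

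If such a pattern contains $(\mathbf 1,z)$, it contains $(\mathbf 1-e_i,z)$ for at least half of the indices $i$. Every union $Q$ of these patterns thus satisfies

$$\Pr(Q\mid\text{negative})\ge\tfrac12\Pr(Q\mid\text{positive}).\tag{2}$$

Write $a=\Pr(Q\mid\text{positive})$. For $\pi=1/2$, the error of $Q$ is at least $(1-a)/2+a/4\ge1/4$. This proves (i).

For (ii), take a union bound over the $3^d$ subcubes. Except with probability $3^de^{-2d}$, every positive pattern $P$ has $\Pr(X\in P,\ X\text{ negative})\le2d/m$. By (2), each simple positive pattern then covers at most a fraction $8d/m$ of the positive class. The expected number of positive observations is $\pi m$, so the expected covered fraction is at most $8\pi d+o(1)\le1/10$. Each uncovered positive point costs at least $1/2$, and $\frac12\cdot\frac9{10}\pi\ge1/(250d)$. □

Part (ii) applies to the coverage-weighted classifier built from simple patterns. On the same distribution, the binary form of Theorem 5.1 shows that the strong classifier reaches cost $d^{-2}$ with $e^{O(\sqrt{d\ln d})}$ observations. In the situation of part (i), Algorithm A returns the single pattern $[T]$ in every order, and by (1) its error is $O(d\ln m/m)$ with high probability.

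## 6. Conclusions

On noise-free data, the two preferences of [9] differ in their worst-case rates of growth. For polynomially many boxes and fixed accuracy, strong patterns grown in random order need $e^{O(\sqrt{d\ln d})}$ observations, with no margin assumption and no bound on the number of cut points. Theories of shortest patterns, or of prime patterns obtained by random deletion, can need $2^{\Omega(d)}$. The reason is that a few observations from one box already span a set of appreciable probability. Theorem 3.2 measures this effect, and Theorem 4.3 shows that no evidential algorithm with $|T|^3$ evaluations exploits it substantially better.

These bounds are asymptotic and concern worst cases. They do not predict the error rates on the particular data sets of [9], and they do not cover label noise or a fixed scanning order. Theorem 4.3 says nothing about algorithms that inspect the attribute values. It would be interesting to extend the analysis to patterns that may cover a few observations of the other class, as is common in applications [8], and to find the best constant in the exponent of $p(d,k)$ for $\log d\ll k\ll d$.
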